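\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\trish}{\texttt{TRish}}

\title{Sharp Sample Exponents for Careful Step Normalization\\ in Gaussian Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that the bias caused by normalizing or clipping stochastic gradients can reduce sample complexity by an arbitrarily large power of the dimension~$n$. One neuron is trained on the unit sphere, with fresh mini-batches of any fixed size from a Gaussian single-index model, until it has constant correlation with the hidden direction. Labels have finite moments, loss derivatives grow at most polynomially, and logarithmic factors are ignored here. Let $p$ and $q\ge p$ be the generative and information exponents of the model. For least squares and $q\ge2$, the stochastic gradient (SG) method needs $n^{q-1}$ samples. With a suitable neuron and model-dependent parameters (randomly perturbed if $p\ge5$), the \trish{} algorithm of Curtis, Scheinberg, and Shi needs only $n^{\max\{1,p-1\}}$, which is $n$ for every polynomial link. For $p\ge5$, SG needs $n^{p-1}$ samples with every loss, whereas \trish{} with suitable constant parameters and the absolute loss needs only $n^{p/2+\vartheta}$, where $\vartheta=1$ for even $p$ and $\vartheta=1-\frac1{p-1}$ for odd $p$. Matching lower bounds are proved for all rules in which a larger gradient norm gives no larger stepsize and no shorter step. The exponent $p/2+\vartheta$ cannot be improved with any loss, and $p-1$ cannot be improved for least squares when $p\ge2$ and the label is a bounded signal plus Gaussian noise.
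\end{abstract}

\section{Introduction}

The stochastic gradient (SG) method \cite{RM} fixes its stepsize before it draws a sample, so its expected step is a multiple of the negative gradient. Many practical methods instead let the stepsize depend on the norm of the gradient just drawn. The \trish{} algorithm of Curtis, Scheinberg, and Shi \cite{CSS} normalizes the step when this norm lies in an interval $[1/\gamma_1,1/\gamma_2]$. Gradient clipping is the limiting case $\gamma_2=0$.

Such steps are biased. The analysis in \cite{CSS} limits the bias by keeping $\gamma_1/\gamma_2$ near one, and it obtains guarantees comparable to those of SG. The experiments there suggest more, namely, that \trish{} is faster than tuned SG, especially for neural networks. Worst-case theory cannot confirm this, since SG already has optimal complexity for finding stationary points of smooth functions under bounded variance \cite{ACD}. One has to examine a structured class of problems.

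In this paper, we determine what normalization can gain on a standard model of feature learning. The label depends on a Gaussian vector in $\R^n$ through one hidden direction, and a neuron must leave the plateau on which it is nearly orthogonal to that direction. The difficulty is governed by the generative exponent $p$ and the information exponent $q\ge p$, both defined in \S\ref{sec.algorithm}. We find that the bias can carry far more information about the hidden direction than the gradient does. Call a stepsize rule \emph{careful} if the stepsize is nonincreasing, and the step length nondecreasing, in the norm of the current stochastic gradient. Up to logarithmic factors, the number of samples is $n$ raised to the following powers, where $\vartheta=1$ for even $p$ and $\vartheta=1-\frac1{p-1}$ for odd $p$.
\begin{center}
\begin{tabular}{lcc}
\hline
& SG (lower bound) & best careful rule\\
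\hline
least squares, bounded signal plus Gaussian noise, $p\ge2$ & $q-1$ & $p-1$\\
best loss, $p\ge3$ & $p-1$ & $p/2+\vartheta$\\
\hline
\end{tabular}
\end{center}
For every fixed mini-batch size, both entries in the last column are attained by \trish{} with a suitable neuron and suitable parameters. These depend on the model but not on the hidden direction. For $p\ge5$, the second entry is attained with $\gamma_1/\gamma_2=1+O(n^{-1/2})$, inside the range recommended in \cite{CSS}. Thus, a vanishing relative change in the stepsizes nearly halves the exponent when $p$ is large. Plain clipping attains the first entry, and also the second when $p\ge7$.

The closest work concerns SG for single-index models. Ben Arous, Gheissari, and Jagannath \cite{BGJ} proved that $n^{q-1}$ samples are essentially necessary and sufficient with small stepsizes, and Barzilai and Shamir \cite{BS} proved lower bounds without the spherical constraint. Our lower bound for SG is a variant of these, included for comparison. Damian et al.\ \cite{DPLB} introduced $p$ and showed that $n^{\max\{1,p/2\}}$ is the threshold for statistical query and low-degree algorithms. Rates of this type have been obtained through landscape smoothing \cite{DNGL}, partial traces \cite{DPLB}, weight perturbation \cite{CWLYW}, and averaged Langevin dynamics \cite{WDL}. We do not improve on those rates. Our subject is the ordinary stochastic gradient direction with a norm-dependent stepsize, for which we know of no earlier upper or lower bound of the kind in the last column.

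Two ideas from the broader literature underlie our analysis. The first is that transforming the labels can lower $q$ to $p$ \cite{MM,DPLB}. Such transformations also arise from reusing samples \cite{DTA,LOSW} and from changing the loss \cite{JMS}, and clipping single-sample gradients of a generalized linear model is known to change the loss \cite{SSTT}. We show that clipping a \emph{mini-batch} gradient gives a sufficiently rich family of transformations for every model. The second idea, due to Joshi et al.\ \cite{JKMS}, is that the fastest algorithms must use the norm of the input, which SG essentially ignores. We show that \trish{} extracts this information from the gradient norm, even when the gradient norm does not determine the input norm, and we find how much of it a careful rule can extract. In optimization, the bias of clipping is usually analyzed as an error \cite{KHS}, and the benefits of normalization are attributed to unbounded curvature \cite{ZHSJ} or heavy tails \cite{HFH}. Neither is present in Example~\ref{ex.logistic} below.

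We state the problem and the algorithm in \S\ref{sec.algorithm}, prove the upper and lower bounds in \S\ref{sec.analysis}, and discuss their scope in \S\ref{sec.conclusion}. Vector norms are Euclidean, $\|\cdot\|_{L^i}$ is the $L^i$ norm of a random variable, and $\E[Z;E]:=\E[Z\mathbf 1_E]$.

\section{Algorithm}\label{sec.algorithm}

Let $x_*\in\R^n$ be an unknown unit vector. In a Gaussian single-index model, $z\sim N(0,I_n)$, and the law of the label $y\in\R$ given $z$ depends only on $t:=x_*^Tz$. We consider
\begin{equation}\label{prob}
\min_{\|x\|=1}\ f(x)\quad\text{with}\quad f(x)=\E[\ell(y,x^Tz)],
\end{equation}
where the loss $\ell$ incorporates the activation of the neuron. We write $\lambda(y,u):=-\partial_u\ell(y,u)$ and $d:=n-1$.

Let $\varphi$ be the standard normal density, let $\{H_i\}$ be its orthonormal Hermite polynomials, and set $h_i(y):=\E[H_i(t)\,|\,y]$. The \emph{generative exponent} $p$ is the least $i\ge1$ for which $h_i(y)$ is not almost surely zero. The \emph{information exponent} $q$ is the least $i\ge1$ with $\E[yH_i(t)]\ne0$. Every nonconstant polynomial link has $p\le2$, although $q$ can be arbitrarily large, and every value of $p$ occurs for some bounded link with additive Gaussian noise \cite{DPLB}. We use the notation
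\[
J:=\lfloor (p-1)/2\rfloor,\qquad r:=p-1-2J\in\{0,1\},\qquad \vartheta:=(p-2)/(2J)\ \ \text{(for $p\ge3$)}.
\]
Progress is measured by the overlap $m_k:=x_k^Tx_*$, which has order $n^{-1/2}$ at a random point. As in \cite{BGJ}, we study the escape time $T(m_0):=\min\{k:|m_k|\ge m_0\}$ for a constant $m_0>0$. Corollary~\ref{cor.recovery} converts our bounds on this time into accurate estimates of $\pm x_*$.

\subsection{Algorithm Description}

The following is the method of \cite{CSS}, applied on the sphere.

\begin{algorithm}[ht]
\renewcommand{\thealgorithm}{TRish}
\caption{(on the unit sphere, with mini-batch size $B$)}
\begin{algorithmic}[1]
\State Choose a unit vector $x_1$ and parameters $\alpha_k>0$ and $\gamma_{1,k}>\gamma_{2,k}\ge0$.
\For{$k=1,2,\dots$}
\State Draw fresh samples $\{(z_l,y_l)\}_{l=1}^B$ and set $g_k\gets-\frac1B\sum_l\lambda(y_l,x_k^Tz_l)(I-x_kx_k^T)z_l$.
\State Set $\tilde x\gets x_k-\eta_k(\|g_k\|)g_k$, where $\eta_k(v):=\alpha_k\min\{\gamma_{1,k},\max\{1/v,\gamma_{2,k}\}\}$.
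\State Set $x_{k+1}\gets\tilde x/\|\tilde x\|$.
\EndFor
\end{algorithmic}
\end{algorithm}

We call $\chi_k:=\eta_k/(\gamma_{1,k}\alpha_k)\in(0,1]$ the \emph{profile}. For the lower bounds, we allow other functions $\eta_k:(0,\infty)\to(0,\infty)$, with no step taken if $g_k=0$. The function $\eta_k$ may depend on the entire past, on independent randomness, and even on $x_*$, but it is selected before the $k$th mini-batch is drawn. The rule is an \emph{SG rule} if each $\eta_k$ is constant. It is \emph{careful} if each $\eta_k(v)$ is nonincreasing and each $v\eta_k(v)$ is nondecreasing. Careful rules include SG, \trish{}, clipping, pure normalization, and the scalar version of AdaGrad.

The next example shows how the bias can help.

\begin{example}
Let $y=t^3-3t$, $\ell(y,u)=-yu$, $B=1$, and $m_k=0$. Then $-x_*^Tg_k=yt$ has mean zero. On the other hand, as $n\to\infty$, the mean of $-\sqrt d\,x_*^Tg_k/\|g_k\|$ tends to $\E[\sgn(y)t]=\sqrt{2/\pi}\,(2e^{-3/2}-1)\ne0$.
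\end{example}

This effect acts through the label, and it is the subject of \S\ref{sec.ls}. A second effect acts through the input. Informally, giving less weight to samples with large $\|z\|$ slightly reduces the variance of $t$, after which $H_p(t)$ is no longer orthogonal to polynomials of low degree. The corners of the \trish{} profile make this effect strong enough to matter, as we prove in \S\ref{sec.edge}.

\section{Convergence Analysis}\label{sec.analysis}

The following assumption is in force throughout.

\begin{assumption}\label{ass.basic}
The law of $(t,y)$, the loss, and $B$ do not depend on $n$. The label is not independent of $t$ and has finite moments of all orders. The function $\ell(y,\cdot)$ is locally Lipschitz, $|\lambda(y,u)|$ is bounded by a polynomial in $|y|+|u|$, and $\lambda(y,u)$ is not almost surely zero when $u\sim N(0,1)$ is independent of $y$.
\end{assumption}

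All statements are for sufficiently large $n$. The symbols $c$ and $C$ denote positive constants that may change between occurrences and do not depend on $n$, $k$, or $x_k$. We write $\E_k$ for expectation given the past.

Consider one iteration, drop the index $k$, and write $x_*=mx+\sqrt{1-m^2}\,x_\perp$ with a unit vector $x_\perp$ orthogonal to $x$. For sample $l$, set $t_l:=x_*^Tz_l$, $u_l:=x^Tz_l$, $\lambda_l:=\lambda(y_l,u_l)$, and $\zeta_l:=x_\perp^Tz_l$, so that $t_l=mu_l+\sqrt{1-m^2}\,\zeta_l$. Let $\Y:=\{(y_l,u_l)\}_{l=1}^B$, and define
\[
A:=\tfrac1B\Big(\sum_l\lambda_l^2\Big)^{1/2},\qquad e_l:=\frac{\lambda_l}{BA},\qquad \zeta:=\sum_le_l\zeta_l,\qquad R:=\Big\|\sum_le_l(z_l-u_lx)\Big\|,
\]
with $e_l:=B^{-1/2}$ if $A=0$. Since $e$ is a unit vector, $\zeta^2\le\sum_l\zeta_l^2$, and $R^2-\zeta^2$ is chi-squared with $d-1$ degrees of freedom, independently of all $(t_l,u_l,y_l)$. Moreover, $\|g\|=AR$, and the next overlap is
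\begin{equation}\label{eq.update}
m_+=\frac{m+\sqrt{1-m^2}\,\eta_k(AR)A\zeta}{\sqrt{1+\eta_k(AR)^2A^2R^2}}.
\end{equation}

Let $\P_\circ$ and $\E_\circ$ refer to the law of the triples $(t_l,u_l,y_l)$ at $m=0$, under which $u_l$ is independent of $(t_l,y_l)$. For $|m|<1$, the density of one triple with respect to $\P_\circ$ is Mehler's kernel
\begin{equation}\label{eq.mehler}
P_m(t,u)=\frac{1}{\sqrt{1-m^2}}\exp\Big(\frac{2mtu-m^2(t^2+u^2)}{2(1-m^2)}\Big)=\sum_{i\ge0}m^iH_i(t)H_i(u).
\end{equation}
We use two bounds on Hermite polynomials:
\begin{equation}\label{eq.hermite}
|H_i(v)|\le 2^{i+1}e^{v^2/10}\quad\text{and}\quad|H_i(v)|\le e^{v^2/4}.
\end{equation}
The first follows from \eqref{eq.mehler} with $m=\frac14$ and $t=u=v$, and the second is from \cite{Indritz}. We also use the weights $w_l:=\E[e^{t_l^2/10}|y_l]\,e^{u_l^2/10}\ge1$ and $W:=\prod_lw_l\in L^4(\P_\circ)$.

Finally, we record a nondegeneracy property:
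\begin{equation}\label{eq.nondeg}
\P\big[c\le A\le C,\ |\zeta|\ge c,\ \tfrac12\sqrt d\le R\le2\sqrt d\,\big]\ge c\quad\text{whenever $|m|\le c$.}
\end{equation}
Indeed, under $\P_\circ$, the sum $\sum_l\lambda_lt_l$ is not almost surely zero. It is therefore bounded away from zero on a bounded set of triples that has positive probability. On that set, $\zeta_l\to t_l$ and $P_m\to1$ uniformly as $m\to0$.

Our first lemma concerns functions of a Gaussian norm. Let $\hat z\sim N(0,I_d)$ be independent of everything else, and set
\[
\hat R:=\|\hat z\|,\qquad Y:=\frac{\hat R^2}{d}-1,\qquad S:=\sqrt2(\hat R-\sqrt d),\qquad \mu_j:=\E\Big[\frac{\hat z_1^{2j}}{\hat R^{2j}}\Big]=\prod_{i=0}^{j-1}\frac{2i+1}{d+2i}.
\]
For fixed $j$, one has $\mu_j=\Theta(d^{-j})$ and $\|Y^j\|_{L^2}=O(d^{-j/2})$. Also, $\E[(\hat R-\sqrt d)^2]\le d\,\E[Y^2]=2$. Let $L_j$ be the orthonormal polynomial of degree $j$ in $Y$ with positive leading coefficient.

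\begin{lemma}\label{lem.radial}
(a) One has $\E[H_{2j}(\hat z_1)\,|\,\hat R]=\sqrt{\mu_j}L_j$ for all $j$, and $\sum_{i\ge j}\mu_i=O(d^{-j})$ for fixed $j$.

(b) The function $\Phi_{j,d}(\theta):=\E[L_j;S>\theta]$ satisfies $|\Phi_{j,d}(\theta)|\le e^{2-\theta}$. For fixed $j\ge1$, it converges locally uniformly to $\Phi_j(\theta):=\int_\theta^\infty H_j\varphi=\varphi(\theta)H_{j-1}(\theta)/\sqrt j$.
\end{lemma}
\begin{proof}
The conditional expectation in (a) is the average of $H_{2j}(\omega^T\hat z)$ over a uniform unit vector $\omega$. It is a polynomial of degree $j$ in $Y$ with positive leading coefficient. Since $\E[H_i(\omega^T\hat z)H_{i'}(\omega'^T\hat z)]=\mathbf 1_{i=i'}(\omega^T\omega')^i$, these polynomials are orthogonal and have squared norms $\mu_j$. Next, $\sum_{i\ge j}\mu_i=\E[\omega_1^{2j}/(1-\omega_1^2)]\le C\sqrt{\mu_{2j}}$ by the Cauchy--Schwarz inequality.

For (b), one has $|\Phi_{j,d}(\theta)|\le\P[S>\theta]^{1/2}$, and Gaussian concentration gives $\P[S>\theta]\le e^{-\theta^2/4}$ for $\theta\ge0$. This proves the bound. The moments of $\sqrt{d/2}\,Y$ converge to those of $N(0,1)$, so, by the Gram--Schmidt formulas, the coefficients of $L_j$ in this variable converge to those of $H_j$. In addition, $S-\sqrt{d/2}\,Y\to0$ in probability, and $\E[L_j^2]=1$ gives uniform integrability. Hence $\Phi_{j,d}(\theta_d)\to\Phi_j(\theta)$ whenever $\theta_d\to\theta$.
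\end{proof}

The next lemma expands the mean step. All of our upper and lower bounds rest on it.

\begin{lemma}\label{lem.basic}
Let $|m|\le\frac18$. Let $\psi(R)$ be a measurable function of $R$ and $\Y$ with $|\psi|\le2+A$, and let $\psi_j:=\E[\psi(\hat R)L_j\,|\,\Y]$. Then, uniformly in $\psi$,
\begin{equation}\label{eq.expansion}
\E_k[\psi(R)\zeta]=\sum_{j=0}^{4p}\sqrt{\mu_j}\,\E_\circ[\psi_jC_j]+O(d^{-2p}).
\end{equation}
Here, $C_j$ is a function of $(m,\Y)$ that does not depend on $\psi$, and $|C_j|\le C|m|^{\max\{0,p-1-2j\}}W$. For $j\le J$,
\begin{equation}\label{eq.Cj}
C_j=\nu_j\,m^{p-1-2j}Z_j+O(|m|^{p-2j}W),\quad\text{where}\quad Z_j:=\sum_le_l^{2j+1}h_p(y_l)H_{p-1-2j}(u_l)
\end{equation}
and $\nu_j:=\big((2j+1)\binom p{2j+1}\big)^{1/2}$.
\end{lemma}
\begin{proof}
Fix $\Y$, and let $\Psi(\zeta)$ be the average of $\psi(R)$ over the chi-squared variable $R^2-\zeta^2$. This function is bounded, even, and continuous. By Lemma~\ref{lem.radial}(a), its Hermite series is $\sum_j\sqrt{\mu_j}\psi_jH_{2j}(\zeta)$. By Bessel's inequality, Lemma~\ref{lem.radial}(a), and \eqref{eq.hermite}, the series converges locally uniformly, so it equals $\Psi$ everywhere, and its terms with $j>4p$ sum to at most $C(2+A)d^{-2p}e^{\zeta^2/4}$ in absolute value. Since $\zeta^2\le\sum_l\zeta_l^2$, H\"older's inequality with exponents $3$ and $\frac32$ gives $\E_k[(2+A)|\zeta|e^{\zeta^2/4}]\le C$. Thus, \eqref{eq.expansion} holds with
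\[
C_j:=\E_\circ\Big[\zeta H_{2j}(\zeta)\prod_lP_m(t_l,u_l)\,\Big|\,\Y\Big],\quad\text{where}\quad\zeta_l=\frac{t_l-mu_l}{\sqrt{1-m^2}}.
\]

To evaluate $C_j$, note that $\varphi(t_l)P_m(t_l,u_l)=\varphi(\zeta_l)/\sqrt{1-m^2}$. Differentiating this identity $i$ times in $t_l$ and using \eqref{eq.mehler} yields
\begin{equation}\label{eq.M}
M_{i,l}:=\E_\circ[H_i(\zeta_l)P_m(t_l,u_l)\,|\,\Y]=(1-m^2)^{i/2}\sum_{i'\ge0}\binom{i+i'}{i}^{1/2}m^{i'}h_{i+i'}(y_l)H_{i'}(u_l).
\end{equation}
By \eqref{eq.hermite}, $|h_{i+i'}(y_l)H_{i'}(u_l)|\le2^{i+2}4^{i'}w_l$, and the series converges geometrically. Since $h_1,\dots,h_{p-1}$ vanish, it follows that $M_{0,l}=1+O(|m|^pw_l)$, that $M_{i,l}=O(w_l)$ for fixed $i>p$, and that
\[
M_{i,l}=\binom pi^{1/2}m^{p-i}h_p(y_l)H_{p-i}(u_l)+O(|m|^{p-i+1}w_l)\quad\text{for $1\le i\le p$}.
\]
The identity $\zeta H_{2j}=\sqrt{2j+1}H_{2j+1}+\sqrt{2j}H_{2j-1}$ and the addition formula for Hermite polynomials give
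\begin{equation}\label{eq.Mbar}
C_j=\sqrt{2j+1}\,\bar M_{2j+1}+\sqrt{2j}\,\bar M_{2j-1},\quad\text{where}\quad \bar M_i:=\sum_{i_1+\dots+i_B=i}\binom{i}{i_1,\dots,i_B}^{1/2}\prod_le_l^{i_l}M_{i_l,l}.
\end{equation}
Each $\bar M_i$ is $O(W)$. For $1\le i\le p$, the terms of $\bar M_i$ with two or more nonzero indices are $O(|m|^{2p-i}W)$, so
\[
\bar M_i=\binom pi^{1/2}m^{p-i}\sum_le_l^ih_p(y_l)H_{p-i}(u_l)+O(|m|^{p-i+1}W).
\]
The claims about $C_j$ follow.
\end{proof}

We next convert a bound on the mean step into a bound on the escape time.

\begin{lemma}\label{lem.escape}
Suppose that the profiles $\chi_k$ of \trish{} are independent and identically distributed (for example, constant), are independent of the data, and have $1/\gamma_{1,k}\ge c\sqrt d$. Let $D(m):=\E_k[A\chi_k(AR)\zeta]$, where the expectation includes $\chi_k$. Suppose that, for some $\beta=\beta(d)\in(0,1]$,
\begin{equation}\label{eq.drift}
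\sgn(m)^rD(m)\ge\beta\,(c|m|-Cd^{-1/2})\quad\text{whenever $|m|\le c$}.
\end{equation}
Then there are positive constants $\delta$ and $m_0$ and an integer $K=O(d\beta^{-2}\log d)$ such that, with $\gamma_{1,k}\alpha_k=\delta\beta/d$, one has $\E[T(m_0)]\le K/4$ for every $x_1$. If $x_1$ is uniform on the sphere, then also $\P[|m_K|\ge m_0/2]\ge\frac12$.
\end{lemma}
\begin{proof}
Set $X:=\sqrt d\,m$, $\Delta:=\sqrt d(m_+-m)$, and $\epsilon:=\delta\beta/\sqrt d$. By \eqref{eq.update},
\[
\Delta=\epsilon\sqrt{1-m^2}\,A\chi_k(AR)\zeta+\mathcal E,\quad\text{where}\quad|\mathcal E|\le\frac{\epsilon^2A^2R^2}{2d}(|X|+\epsilon A|\zeta|).
\]
Hence $\|\mathcal E\|_{L^3}\le C\epsilon^2(1+|X|)\le C\delta\epsilon$, with constants independent of $\delta\le1$, and $\|\Delta\|_{L^3}\le C\epsilon$ for all $m$. Choose $m_0$ so small that \eqref{eq.nondeg} and \eqref{eq.drift} apply for $|m|\le m_0$. On the event in \eqref{eq.nondeg}, one has $\chi_k(AR)\ge c$, so the first term of $\Delta$ has $L^2$ norm at least $c\epsilon$. Since $\epsilon\beta/\sqrt d=\epsilon^2/\delta$, fixing a sufficiently small $\delta$ gives
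\begin{equation}\label{eq.moments}
\sgn(X)^r\,\E_k[\Delta]\ge\epsilon^2(|X|-C)\quad\text{and}\quad\E_k[\Delta^2]\ge c\epsilon^2\quad\text{for $|m|\le m_0$}.
\end{equation}

Let $F:=\exp$ if $r=0$ and $F:=\sinh$ if $r=1$, so that $|F|\le F'$. For a constant $\omega>0$, define $U$ by $U(0)=0$ and $U'(X)=F(\omega\arctan X)/\sqrt{1+X^2}$. With $F$ and $F'$ evaluated at $\omega\arctan X$, one has $U''=(\omega F'-XF)/(1+X^2)^{3/2}$, and $U'''$ is bounded. Taylor's theorem and \eqref{eq.moments} give, for $|m|\le m_0$,
\[
\frac{\E_k[U(X+\Delta)]-U(X)}{\epsilon^2}\ge|F|\,\frac{|X|-C'}{\sqrt{1+X^2}}+\frac{c\,\omega F'}{(1+X^2)^{3/2}}-O(\epsilon),
\]
where $c$ and $C'\ge1$ do not depend on $\omega$. For $|X|\ge2C'$, the first term is at least $|F|/3$. For $|X|\le2C'$, it is at least $-C'F'$, and we fix $\omega$ so large that the second term is at least $(C'+1)F'$. In both cases, the right-hand side exceeds a positive constant. Since $|U|\le C\log d$ on $[-\sqrt d,\sqrt d]$, optional stopping gives $\E[T(m_0)]\le C\epsilon^{-2}\log d$. We take $K$ to be four times this bound, rounded up.

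For the last claim, consider either of the intervals $\pm[m_0/2,m_0]$. By \eqref{eq.moments}, $\E_k[\Delta]$ has constant sign on it. Let $V$ be a smooth function that rises monotonically from $0$ to $1$ across the interval in the direction of this drift and is constant on each side. Then $\E_k[V(m_+)]-V(m)\ge-C\epsilon^2/d$ for every $m$. Apply optional stopping between the first visit to the side where $V=1$ and the next visit to the side where $V=0$. This shows that the interval is crossed against the drift by time $K$ with probability $O(K\epsilon^2/d)=o(1)$. If there is no such crossing, $|m_1|<m_0/2$, and $T(m_0)\le K$, then $|m_K|\ge m_0/2$. These events occur together with probability at least $\frac34-o(1)$.
\end{proof}

\subsection{Least Squares and an Arbitrary Ratio of Thresholds}\label{sec.ls}

We first fit $b+a\sigma(x^Tz)$ to the label, where $\sigma$ is Lipschitz and $a\ne0$. With a convenient scaling, the loss is
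\begin{equation}\label{eq.ls}
\ell(y,u)=\frac{(y-b-a\sigma(u))^2}{2|a|},\quad\text{so that}\quad\lambda(y,u)=\sgn(a)(y-b-a\sigma(u))\sigma'(u).
\end{equation}
In this subsection, we require
\begin{equation}\label{eq.sigma}
\E_\circ[\sigma'(u)H_{p-1}(u)]\ne0.
\end{equation}
This holds for $\sigma(u)=\max\{0,u-u_0\}$ for all but finitely many $u_0$. Fix a ratio $\gamma\in(1,\infty]$, where $\gamma=\infty$ corresponds to clipping, and define
\[
\chi(v):=\min\{1,\max\{1/v,1/\gamma\}\}\quad\text{and}\quad\K(a,\tau):=\E_\circ[\chi(A/\tau)\lambda_1h_p(y_1)H_{p-1}(u_1)].
\]
Without the factor $\chi$, this expectation vanishes whenever $q>p$. The next lemma shows that normalization restores it.

\begin{lemma}\label{lem.complete}
If \eqref{eq.sigma} holds, then, for every $b\in\R$ with at most one exception, the open set $\{(a,\tau):a\ne0,\ \tau>0,\ \K(a,\tau)>0\}$ is nonempty.
\end{lemma}
\begin{proof}
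By dominated convergence, $\K$ is continuous and $\K(a,\tau)\to\pm\K_0(\tau)$ as $a\to0^\pm$, where $\K_0$ is defined using $\lambda=(y-b)\sigma'(u)$. It therefore suffices to show that $\K_0\equiv0$ for at most one $b$.

Suppose that $\K_0\equiv0$. Let $\varpi$ be the law of $A$ under $\P_\circ$, weighted by $\lambda_1h_p(y_1)H_{p-1}(u_1)$. This is a finite signed measure on $(0,\infty)$ with finite moments. Letting $\tau\to\infty$ shows that its total mass is zero, so $\int(1-\chi(A/\tau))\,d\varpi=0$ for all $\tau$. For $s>0$,
\[
\int_0^\infty\tau^{s-1}(1-\chi(A/\tau))\,d\tau=\frac{A^s}{s}\int_1^\gamma v^{-s-2}\,dv.
\]
Hence $\int A^s\,d\varpi=0$ for all $s>0$. By analytic continuation and continuity, the same holds for imaginary $s$, and uniqueness of the Fourier transform gives $\varpi=0$.

Integrating $e^{-sB^2A^2}=\prod_le^{-s\lambda_l^2}$ against $\varpi$ now gives
\[
\E_\circ[\lambda h_p(y)H_{p-1}(u)e^{-s\lambda^2}]\ \E_\circ[e^{-s\lambda^2}]^{B-1}=0\quad\text{for all $s\ge0$}.
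\]
The second factor is positive. By uniqueness of the Laplace transform, the weighted law of $|\lambda|$ vanishes. Its moments factor, so
\[
\E[h_p(y)(y-b)|y-b|^s]\ \E_\circ[H_{p-1}(u)\sigma'(u)|\sigma'(u)|^s]=0\quad\text{for all $s>0$}.
\]
By \eqref{eq.sigma}, the second factor is nonzero for small $s$. As above, it follows that the law of $|y-b|$, weighted by $h_p(y)(y-b)$, vanishes. This says that the law of $y$, weighted by $h_p(y)$, is symmetric about $b$. That measure is finite and nonzero. It cannot have two centers of symmetry, since it would then be periodic.
\end{proof}

\begin{theorem}\label{th.ls}
Under Assumption~\ref{ass.basic}, consider the loss \eqref{eq.ls} with \eqref{eq.sigma}, any $B\ge1$, and any $\gamma\in(1,\infty]$. Take $(b,a,\tau)$ with $\K(a,\tau)>0$, as provided by Lemma~\ref{lem.complete}. If $p\le4$, let $\tau_k=\tau$. If $p\ge5$, draw the $\tau_k$ independently from a fixed $C^\infty$ density supported in a sufficiently small neighborhood of $\tau$. Then there are positive constants $\delta$ and $m_0$ such that \trish{} with
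\[
1/\gamma_{1,k}=\tau_k\sqrt d,\qquad\gamma_{2,k}=\gamma_{1,k}/\gamma,\qquad\gamma_{1,k}\alpha_k=\delta\,d^{-\max\{1,p/2\}}
\]
satisfies $\E[T(m_0)]=O(n^{\max\{1,p-1\}}\log n)$ for every $x_1$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem.basic} to $\psi(R)=A\,\E_{\tau_k}[\chi(AR/(\tau_k\sqrt d))]$. Since $AZ_0=\frac1B\sum_l\lambda_lh_p(y_l)H_{p-1}(u_l)$, dominated convergence gives
\[
\E_\circ[\psi_0Z_0]\to\E_{\tau_k}[\K(a,\tau_k)]>0.
\]

For $v\le v'$, one has $0\le\chi(v)-\chi(v')\le1-v/v'$. Thus $|\psi(\hat R)-\psi(\sqrt d)|\le A|\hat R-\sqrt d|/\sqrt d$, and $|\psi_j|\le CAd^{-1/2}$ for $j\ge1$. When $p\ge5$, averaging over $\tau_k$ makes $\psi(\hat R)/A$ a smooth function of $\log\hat R$, with derivatives bounded uniformly in $A$ and $d$. As a function of $Y$, it then differs from its Taylor polynomial of degree $j-1$ at zero by at most $C|Y|^j$. That polynomial is orthogonal to $L_j$, so $|\psi_j|\le CAd^{-j/2}$.

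Recall that $J\le1$ when $p\le4$. In all cases, therefore, the terms of \eqref{eq.expansion} with $1\le j\le J$ are $O(d^{-j}|m|^{p-1-2j})$. The terms with $j>J$ are $O(d^{-1})$ if $p\le2$ and $O(d^{-(p-1)/2})$ if $p\ge3$. For $p=1$, this gives $D(m)\ge c$ for small $|m|$, so \eqref{eq.drift} holds with $\beta=1$. For $p\ge2$ and small $|m|$, Young's inequality gives
\[
\sgn(m)^rD(m)\ge c|m|^{p-1}-Cd^{-(p-1)/2}.
\]
Since $|m|^{p-1}\ge d^{-(p-2)/2}(|m|-d^{-1/2})$, condition \eqref{eq.drift} holds with $\beta=d^{-(p-2)/2}$. Lemma~\ref{lem.escape} completes the proof.
\end{proof}

For comparison, take $y=H_q(t)$ with $q\ge3$. Then $p\le2$, so \trish{} with constant parameters escapes after $O(n\log n)$ samples, even if $\gamma_1/\gamma_2=1.001$. On the same objective, every SG rule needs $n^{q-1}$ samples up to logarithmic factors; see Theorem~\ref{th.lower}(i).

\subsection{Lipschitz Losses and Nearly Equal Thresholds}\label{sec.edge}

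We now go below the exponent $p-1$. The thresholds are placed at the upper edge of the distribution of gradient norms, and the rate depends on how often the loss is nearly at its steepest.

\begin{assumption}\label{ass.edge}
One has $|\lambda|\le1$ and $\E_\circ[\lambda h_p(y)H_{p-1}(u)]>0$. In addition, there are constants $\kappa\ge0$, $c_1>0$, and $c_2\ne0$ such that, as $\epsilon\downarrow0$, the event $E_\epsilon:=\{|\lambda(y,u)|\ge1-\epsilon\}$ satisfies
\[
\P_\circ[E_\epsilon]\sim c_1\epsilon^\kappa,\qquad\E_\circ[\sgn(\lambda)h_p(y)H_r(u);E_\epsilon]\sim c_2\epsilon^\kappa,\qquad\E_\circ[e^{(t^2+u^2)/10};E_\epsilon]=O(\epsilon^\kappa).
\]
\end{assumption}

The first of the following examples applies to every model with $p\ge3$. The second has a smooth loss.

\begin{example}\label{ex.lad}
Let $\ell(y,u)=|y-b-a\max\{0,u-u_0\}|/|a|$, where $H_{p-2}(u_0)\ne0$. The law of $y$ weighted by $h_p(y)$ is nonzero and has total mass zero. Hence one can choose $b$, not an atom of $y$, with $c_0:=\E[h_p(y)\sgn(y-b)]\ne0$. Almost surely, $|\lambda|=\mathbf 1_{u>u_0}$. As $a\to0^\pm$,
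\[
\E_\circ[\lambda h_p(y)H_i(u)]\to\pm c_0\int_{u_0}^\infty H_i\varphi,
\]
which is nonzero for $i\in\{r,p-1\}$. Thus, for small $a$ of the appropriate sign, Assumption~\ref{ass.edge} holds with $\kappa=0$.
\end{example}

\begin{example}\label{ex.logistic}
Let $y\in\{-1,1\}$, and let $\ell(y,u)$ be $\log(1+e^{-y\tanh(u-b)})$, scaled so that $\max|\lambda|=1$. With $v:=y\tanh(u-b)$, the derivative $\lambda$ is a positive multiple of $y(1-v^2)/(1+e^v)$. The logarithm of $|\lambda|$ is strongly concave in $v$. Hence, for some $u_1$, the function $|\lambda(y,\cdot)|$ has a unique and nondegenerate maximum at $b+yu_1$, and $\kappa=\frac12$. The probability of a label $y$, multiplied by $h_p(y)$, equals $c_0y$ for some $c_0\ne0$. It follows that $\E_\circ[\lambda h_pH_{p-1}]$ and $c_2$ are positive multiples of
\[
c_0\,\E_\circ[\operatorname{sech}^2(u-b)H_{p-1}(u)]\quad\text{and}\quad c_0\sum_{y=\pm1}H_r(b+yu_1)\varphi(b+yu_1),
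\]
respectively. Both are analytic in $b$ and not identically zero. Thus, after exchanging the two labels if necessary, Assumption~\ref{ass.edge} holds for all $b$ outside a discrete set.
\end{example}

The direction of the bias is determined by the function
\[
Q(\theta):=\int_{[0,\infty)}\Phi_J(\theta+v)\,\pi(dv),\quad\text{where}\quad\pi([0,v])=v^{B\kappa}\ \text{for $v>0$}.
\]
If $\kappa=0$, then $\pi$ is a unit mass at zero. The next lemma shows that either direction is available.

\begin{lemma}\label{lem.sign}
If $J>1+B\kappa$, then $Q$ takes both signs. If $J>2+B\kappa$, then so does $\theta\mapsto\int_\theta^\infty Q$.
\end{lemma}
\begin{proof}
Both functions are continuous, and both are positive to the right of all zeros of $H_{J-1}$. For $s>0$, Fubini's theorem gives
\[
\int_\R Q(\theta)e^{s\theta}\,d\theta=\frac{\Gamma(B\kappa+1)}{\sqrt{J!}}\,s^{J-1-B\kappa}e^{s^2/2}.
\]
This tends to zero as $s\downarrow0$. If $Q$ were nonnegative, it would be at least $\int_0^\infty Q>0$. The same argument applies to the second function, whose transform is the one above divided by $s$.
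\end{proof}

\begin{theorem}\label{th.edge}
Under Assumptions~\ref{ass.basic} and \ref{ass.edge}, suppose that $J>1+B\kappa$, and let $\bar m:=d^{-(J+1+B\kappa)/(4J)}$. There are constants $\theta_1<\theta_2\le\theta_1+1$, $\delta>0$, and $m_0>0$ such that \trish{} with the constant parameters
\[
\frac1{\gamma_i}=\frac{\sqrt d+\theta_i/\sqrt2}{\sqrt B}\ \ \text{for $i\in\{1,2\}$}\quad\text{and}\quad\gamma_1\alpha=\frac{\delta\,\bar m^{p-2}}{d}
\]
satisfies, for every $x_1$,
\begin{equation}\label{eq.edge}
\E[T(m_0)]=O\big(n^{p/2+\vartheta(1+B\kappa)}\log n\big).
\end{equation}
If $J>2+B\kappa$, then \eqref{eq.edge} also holds for clipping, that is, with $\theta_2=\infty$ and suitable $\theta_1$, $\delta$, and $m_0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem.sign}, we can choose the thresholds so that $c_2\int_{\theta_1}^{\theta_2}Q<0$. Let $\rho:=d^{-(1+B\kappa)/2}$, so that $\bar m^{2J}=\rho d^{-J/2}$, and note that $\bar m\ge d^{-1/2}$.

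The profile satisfies $1-\chi_k(v)=\gamma_1^{-1}\int_{1/\gamma_1}^{1/\gamma_2}\mathbf 1_{v>\tau}\,\tau^{-2}\,d\tau$. Set $\psi(R):=A(1-\chi_k(AR))$, so that $D(m)=\E_k[A\zeta]-\E_k[\psi(R)\zeta]$. For $A>0$, the substitution $\tau=(\sqrt d+\theta/\sqrt2)/\sqrt B$ gives
\[
\psi_j=\frac{A}{\sqrt{2d}}\int_{\theta_1}^{\theta_2}\Phi_{j,d}(\Theta)\,\frac{1+\theta_1/\sqrt{2d}}{(1+\theta/\sqrt{2d})^2}\,d\theta,\quad\text{where}\quad\Theta:=\theta+(\sqrt{2d}+\theta)\Big(\frac1{\sqrt BA}-1\Big).
\]
Define $v_l:=\sqrt{2d}\,(1-|\lambda_l|)/B$ and $V:=\sum_lv_l$. Since $BA^2\le1-V/\sqrt{2d}$, one has $\Theta\ge\theta+V/4$. Moreover, $\Theta=\theta+V+o(1)$ uniformly for bounded $(\theta,V)$. Lemma~\ref{lem.radial}(b) gives $|\psi_j|\le Cd^{-1/2}e^{-V/4}$, and Assumption~\ref{ass.edge} gives $\E_\circ[w_l;v_l\le v]\le C(v/\sqrt d)^\kappa$ for all $v>0$. By independence of the samples,
\begin{equation}\label{eq.psij}
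\E_\circ[|\psi_j|W]\le Cd^{-1/2}\prod_l\E_\circ[w_le^{-v_l/4}]\le C\rho\quad\text{for all $j$}.
\end{equation}

We next evaluate the term with $j=J$. By symmetry,
\[
\E_\circ[\psi_JZ_J]=B\,\E_\circ[\psi_Je_1^{2J+1}h_p(y_1)H_r(u_1)].
\]
As in \eqref{eq.psij}, the event $\{V>v\}$ contributes at most $C\rho e^{-v/8}$. Uniformly for bounded $V$,
\[
\sqrt{2Bd}\,\psi_J=\int_{\theta_1}^{\theta_2}\Phi_J(\theta+V)\,d\theta+o(1)\quad\text{and}\quad\sqrt B\,e_1=\sgn(\lambda_1)+o(1).
\]
Now multiply the law of $v_l$ by $(\sqrt{2d}/B)^\kappa$. By Assumption~\ref{ass.edge}, the distribution function of this measure tends to $c_1v^\kappa$. If the law is also weighted by $\sgn(\lambda_l)h_p(y_l)H_r(u_l)$, then the limit is $c_2v^\kappa$. In both cases, the total variation is bounded on bounded sets. Hence these measures, and their products, converge when tested against continuous functions of compact support. The $B$-fold convolution of the measure with distribution function $v^\kappa$ is a positive multiple of $\pi$. Therefore, for a constant $c_3>0$,
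\begin{equation}\label{eq.top}
\rho^{-1}\E_\circ[\psi_JZ_J]\to c_3c_2\int_{\theta_1}^{\theta_2}Q<0.
\end{equation}

Apply Lemma~\ref{lem.basic} to both parts of $D(m)$. The function $A$ does not depend on $R$, so
\[
\E_k[A\zeta]=\nu_0m^{p-1}\E_\circ[\lambda h_pH_{p-1}]+O(|m|^p+d^{-2p}).
\]
In the expansion of $-\E_k[\psi(R)\zeta]$, the term with $j=J$, multiplied by $\sgn(m)^r$, is at least $c\bar m^{2J}|m|^r$ for small $|m|$, by \eqref{eq.psij} and \eqref{eq.top}. The terms with $j>J$ are $O(\bar m^{2J}d^{-1/2})$. Each term with $j<J$ is bounded by a constant times
\[
\rho d^{-j/2}|m|^{p-1-2j}=\rho^{1-j/J}\,\bar m^{2j}|m|^{p-1-2j}\le\rho^{1/J}\big(|m|^{p-1}+\bar m^{2J}|m|^r\big).
\]
Since $\rho\to0$, we conclude that, for small $|m|$,
\[
\sgn(m)^rD(m)\ge c\big(|m|^{p-1}+\bar m^{2J}|m|^r\big)-C\bar m^{2J}d^{-1/2}.
\]
Considering $|m|\ge\bar m$ and $|m|\le\bar m$ separately shows that the expression in parentheses is at least $\bar m^{p-2}|m|$. Also, $2J\ge p-2$. Thus, \eqref{eq.drift} holds with $\beta=\bar m^{p-2}$. Since $d\beta^{-2}=d^{p/2+\vartheta(1+B\kappa)}$, Lemma~\ref{lem.escape} gives the result.
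\end{proof}

The condition $J>1+B\kappa$ says exactly that the exponent in \eqref{eq.edge} is below $p-1$. With Example~\ref{ex.lad}, the exponent is $p/2+\vartheta$ for every model with $p\ge5$ and every $B$, and clipping attains it for $p\ge7$. With Example~\ref{ex.logistic} and $B=1$, it is at most $(p+3)/2$ for $p\ge5$.

These parameters may be compared with the guideline $\gamma_1/\gamma_2<1+2/\sqrt{M_1}$ in \cite[\S4.1]{CSS}, where $M_1$ bounds the variance of $g_k$. Here, one can take $M_1=d/B$, and the choice $\theta_2\le\theta_1+1$ satisfies the guideline. The restriction introduced to keep \trish{} close to SG therefore still permits a polynomial speedup.

Both theorems lead to accurate recovery at the same rate in $n$.

\begin{corollary}\label{cor.recovery}
In the setting of Theorem~\ref{th.ls} or \ref{th.edge}, perform $N$ independent runs from uniform starting points, each of the length $K$ in Lemma~\ref{lem.escape}. Let $\hat x$ be a leading unit eigenvector of the average $\hat\Sigma$ of the matrices $x_Kx_K^T$. Then $\E[1-(\hat x^Tx_*)^2]\le C/N$.
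\end{corollary}
\begin{proof}
The law of $x_K$ is invariant under orthogonal maps that fix $x_*$. Hence $x_*$ is an eigenvector of $\Sigma:=\E[\hat\Sigma]$ with eigenvalue $\E[m_K^2]\ge m_0^2/8$, and all other eigenvalues are at most $1/d$. The Davis--Kahan inequality \cite{YWS} bounds the sine of the angle between $\hat x$ and $x_*$ by $2\|\hat\Sigma-\Sigma\|_F$ divided by this eigenvalue gap. Finally, $\E[\|\hat\Sigma-\Sigma\|_F^2]\le1/N$.
\end{proof}

\subsection{Lower Bounds for SG Rules and Careful Rules}

We now show that the exponents above cannot be improved. No restriction is placed on the size of the steps.

\begin{theorem}\label{th.lower}
Under Assumption~\ref{ass.basic}, let $x_1$ be uniform on the sphere, and define $E$ in any one of the following cases.
\begin{enumerate}
\item[(i)] An SG rule is used, and $E=\bar p-1$ for an integer $\bar p\ge2$. Here, either $\bar p\le p$, or the loss is \eqref{eq.ls} and $\bar p\le q$.
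\item[(ii)] A careful rule is used, $p\ge3$, and $E=p/2+\vartheta$.
\item[(iii)] A careful rule is used with the loss \eqref{eq.ls}, $p\ge2$, and $E=p-1$. In addition, $y=y^\circ+y'$, where $y^\circ$ is a bounded single-index label and $y'\sim N(0,\varsigma^2)$, with $\varsigma>0$, is independent of $(z,y^\circ)$.
\end{enumerate}
Then there is a constant $C$ such that, for every fixed $m_0>0$ and all large $n$, uniformly over the rules,
\[
\P\big[T(m_0)\le n^E/(\log n)^C\big]\le1/n.
\]
\end{theorem}
\begin{proof}
Let $\bar p:=p$ in cases (ii) and (iii). Let $\bar m:=d^{-(J+1)/(4J)}$ in case (ii), and $\bar m:=d^{-1/2}$ otherwise. In each case, $d^{-1/2}\le\bar m\le d^{-1/4}$ and $d\,\bar m^{4-2\bar p}=d^E\le d^{\bar p-1}$. No constant below depends on the rule.

Consider an iteration with $|m|\le\bar m\log^3d$, and condition on $\eta_k$ as well as on the past. Define
\[
s(v):=\frac{v\eta_k(v)}{\sqrt{1+v^2\eta_k(v)^2}}\quad\text{and}\quad\psi(R):=\frac{\sqrt d\,s(AR)}{R}\,\mathbf 1_{\sqrt d/2\le R\le2\sqrt d},
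\]
with $s(0):=0$. Then $0\le s\le1$, the function $s$ is nondecreasing, and $s(v)/v$ is nonincreasing. Let $\Good$ be the event that $\sqrt d/2\le R\le2\sqrt d$ and that all $|t_l|$ and $|u_l|$ are at most $\log d$. Its complement has probability at most $d^{-4\bar p}$. Set $\epsilon^2:=\E_k[s(AR)^2;\Good]$ and $\bar D:=(\bar m\log^3d)^{\bar p-1}$. We first prove that
\begin{equation}\label{eq.signal}
|\E_k[\psi(R)\zeta;\Good]|\le C(\epsilon\bar D+\epsilon^2+d^{-2\bar p}).
\end{equation}
Since $|\psi|\le2$, the restriction to $\Good$ changes the left-hand side by only $O(d^{-2\bar p})$.

\emph{Case (i).} One has $\E_k[A\zeta]=\E_k[\lambda_1\zeta_1]=\E_\circ[\lambda_1M_{1,1}]=O(|m|^{p-1})$. For the loss \eqref{eq.ls}, the part of $\lambda_1$ that depends only on $u_1$ contributes nothing, because $\zeta_1$ is independent of $u_1$. The remaining part is $\pm y_1\sigma'(u_1)$, and $\E[yh_i(y)]=0$ for $1\le i<q$. By \eqref{eq.M}, it follows in both situations that $\E_k[A\zeta]=O(|m|^{\bar p-1})$.

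Let $\bar\eta:=\eta_k\sqrt d$. By \eqref{eq.nondeg}, $\epsilon\ge c\min\{1,\bar\eta\}$. If $\bar\eta\ge1$, then \eqref{eq.signal} holds because its left-hand side is bounded. If $\bar\eta<1$, then $|\psi(R)-\bar\eta A|\le2\bar\eta^3A^3$ on $\Good$. The left-hand side is then $O(\bar\eta\bar D+\bar\eta^3+d^{-2\bar p})$, as required.

For the other cases, let $s_0:=s(A\sqrt d)$. When all $|t_l|$ and $|u_l|$ are at most $\log d$, the product of the densities \eqref{eq.mehler} is at least $\frac12$, and $\Good$ has conditional probability at least $\frac12$. On $\Good$, one has $s(AR)\ge s_0/2$. Hence
\begin{equation}\label{eq.s0}
\epsilon_0:=\E_\circ[s_0^2]^{1/2}\le4\epsilon+d^{-2p}.
\end{equation}

\emph{Case (ii).} For $\sqrt d/2\le R\le2\sqrt d$, the two monotonicity properties place $\psi(R)$ between $s_0$ and $s_0\sqrt d/R$. It follows that $|\psi(R)-s_0|\le2s_0|R-\sqrt d|/\sqrt d$ for all $R$. Thus $|\psi_0|\le2s_0$, and $|\psi_j|\le3s_0/\sqrt d$ for $j\ge1$. Lemma~\ref{lem.basic} and the Cauchy--Schwarz inequality give
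\[
|\E_k[\psi(R)\zeta]|\le C\epsilon_0\Big(|m|^{p-1}+\sum_{j=1}^Jd^{-(j+1)/2}|m|^{p-1-2j}+d^{-(J+2)/2}\Big)+Cd^{-2p}.
\]
Here, $d^{-(j+1)/2}\le\bar m^{2j}$ for $j\le J$, and $d^{-(J+2)/2}\le\bar m^{2J+1}\le\bar m^{p-1}$. With \eqref{eq.s0}, this proves \eqref{eq.signal}.

\emph{Case (iii).} The characteristic function of $y'$ has no zeros, so $\E[H_i(t)|y]$ vanishes if and only if $\E[H_i(t)|y^\circ]$ does. We may therefore apply Lemma~\ref{lem.basic}, with the same proof and the same $p$, treating the pair $(y^\circ,y')$ as the label. The functions $h_i$ then depend only on $y^\circ$.

Given all $(y_l^\circ,u_l)$, the vector $\xi$ of residuals $\xi_l:=y_l-b-a\sigma(u_l)$ has law $N(\xi^\circ,\varsigma^2I)$, where $\xi_l^\circ:=y_l^\circ-b-a\sigma(u_l)$. Scaling $\xi$ by a positive factor scales $A$ by that factor. By \eqref{eq.Mbar}, it leaves $C_j$ unchanged. A change of variables gives, for each fixed value of $Y$,
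\[
\Upsilon(Y):=\frac{\E_\circ[s(A\sqrt{d(1+Y)})\,C_j]}{\sqrt{1+Y}}=\E_\circ\bigg[\frac{s_0\,C_j}{(1+Y)^{(B+1)/2}}\exp\Big(\frac{\|\xi-\xi^\circ\|^2-\|\xi/\sqrt{1+Y}-\xi^\circ\|^2}{2\varsigma^2}\Big)\bigg].
\]
For $|Y|\le\frac12$, each derivative of the exponential with respect to $Y$ is bounded by a polynomial in $\|\xi\|+\|\xi^\circ\|$ times $\exp(C|Y|(\|\xi\|^2+\|\xi^\circ\|^2))$. Both vectors are sub-Gaussian, so these derivatives are bounded in $L^4$ for $|Y|\le c$. By H\"older's inequality, $\Upsilon$ and its first $4p$ derivatives are bounded there by $C\epsilon_0\|C_j\|_{L^4}$.

Now $\E_\circ[\psi_jC_j]=\E[\Upsilon(Y)L_j;-\frac34\le Y\le3]$. Subtract the Taylor polynomial of $\Upsilon$ of degree $j-1$, which is orthogonal to $L_j$. Since $\P[|Y|>c]$ is exponentially small, we obtain
\[
|\E_\circ[\psi_jC_j]|\le C\epsilon_0\,d^{-j/2}|m|^{\max\{0,p-1-2j\}}+Ce^{-cd}.
\]
Substituting this into \eqref{eq.expansion} and using \eqref{eq.s0} proves \eqref{eq.signal}.

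\emph{From \eqref{eq.signal} to the escape time.} Let $X:=\sqrt d\,m$, $\Lambda:=\sqrt d\,\bar m\log^3d$, and $\omega:=(\log d)^{3/2}/\Lambda$. Suppose that $|X|<\Lambda$, set $X':=\max\{X,\Lambda/2\}$, and abbreviate $s(AR)$ by $s$. On $\Good$, equation \eqref{eq.update} gives
\[
X_+=X\sqrt{1-s^2}+\Omega\le X'-\tfrac14\Lambda s^2+\Omega,\quad\text{where}\quad\Omega:=\sqrt{1-m^2}\,\psi(R)\zeta.
\]
On this event, $|\Omega|\le Cs\log d$, so $|\omega\Omega|\le s/8$. Since $\omega\Lambda\ge4$,
\[
e^{\omega(X_+-X')}\le e^{-s^2}e^{\omega\Omega}\le(1-\tfrac12s^2)(1+\omega\Omega+\omega^2\Omega^2)\le1+\omega\Omega-\tfrac14s^2.
\]
Take expectations, use \eqref{eq.signal} and $\omega\to0$, and maximize over $\epsilon$. With $K:=\lfloor d^E/(\log d)^{6\bar p}\rfloor$, this gives
\[
\E_k[e^{\omega(X_+-X')};\Good]\le1+C\omega^2\bar D^2+Cd^{-2\bar p}\le1+1/K,
\]
where the last inequality holds because $\omega^2\bar D^2=d^{-E}(\log d)^{6\bar p-9}$.

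Let $V_k$ be the process $e^{\omega X_k}$, stopped when $|X_k|$ first reaches $\Lambda$ and set to zero permanently if $\Good$ fails in an iteration taken before then. We have shown that
\[
\E[V_{k+1}]\le(1+1/K)\big(\E[V_k]+e^{\omega\Lambda/2}\big).
\]
Since $X_1$ is sub-Gaussian, $\E[V_1]\le C$, and hence $\E[V_K]\le CKe^{\omega\Lambda/2}$. Apply Markov's inequality, and repeat the argument for $-X$. It follows that
\[
\P\Big[\max_{k\le K}|m_k|\ge\bar m\log^3d\Big]\le CKe^{-(\log d)^{3/2}/2}+Kd^{-4\bar p}\le1/n.
\]
Since $\bar m\log^3d\to0$, the theorem is proved.
\end{proof}

Part (iii) matches Theorem~\ref{th.ls}. Part (ii) matches Theorem~\ref{th.edge} with Example~\ref{ex.lad} when $p\ge5$. It matches Theorem~\ref{th.ls} when $p\in\{3,4\}$, since then $p/2+\vartheta=p-1$. The proof also explains the gap to the threshold $p/2$. The norm $R$ fluctuates by a relative amount of order $n^{-1/2}$, and a careful stepsize can respond by no more than that.

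\section{Conclusion}\label{sec.conclusion}

Sharp sample exponents for careful step normalization have been obtained for one neuron trained on a Gaussian single-index model. For least squares, suitable normalization replaces the information exponent by the generative exponent. When the loss may be chosen and $p\ge5$, it lowers the exponent from $p-1$ to $p/2+\vartheta$, and \trish{} with constant parameters is optimal, up to logarithmic factors, among all careful rules. Both gains come from the bias of the normalized step.

The results are asymptotic in $n$ with a fixed mini-batch size, and they concern recovery of the hidden direction rather than global minimization of $f$. The parameters depend on the model, and we have not given a procedure for selecting them from data. We also do not know whether \eqref{eq.edge} is sharp when $\kappa>0$. It would be interesting to settle these points and to treat networks in which many neurons share one normalization.

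\end{document}
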